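# Necessary and sufficient conditions for pregaussian and Donsker Besov classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** For all $s>0$, $1\le p,q\le\infty$ and $d\ge1$, we determine exactly the probability measures for which the unit ball of $B^s_{pq}(\mathbb R^d)$ is pregaussian, and those for which it is Donsker. The criteria involve only the masses of dyadic cubes and of atoms. They settle the limiting cases left open by Nickl (2006). The ball of $B^{d/p}_{p1}(\mathbb R^d)$, $p<2$, is uniformly Donsker in every dimension. The ball of $B^{d/2}_{21}(\mathbb R^d)$ is Donsker exactly for purely atomic measures. No ball with $s=d/2$ is pregaussian for a measure with a density. For $p\ge2$ we also find the order of the expected supremum of the empirical process, for every measure and sample size.

## 1. Introduction

Whether a class of smooth functions satisfies the uniform central limit theorem depends both on its smoothness and on how the underlying measure $\mathbb P$ spreads its mass. For Hölder classes this was studied by Giné and Zinn [8], Arcones [1] and van der Vaart [21]. For balls of $B^s_{pq}(\mathbb R^d)$, Nickl and Pötscher [16] gave sufficient conditions for the Donsker property. Nickl [15] obtained converses for certain families of densities, and showed that some Besov balls are pregaussian without being Donsker. He asked whether the ball of $B^{d/p}_{p1}$ is Donsker for $p<2$ and $d>1$, and whether the ball of $B^{d/2}_{21}$ is Donsker. He also left open whether the ball of $B^{d/2}_{2q}$ is pregaussian, conjecturing a negative answer for $q\ge2$ and bounded densities.

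A wavelet approach to these questions, which we also use, is presented in Giné and Nickl [7], Section 4.4. For Lebesgue measure on an interval or a torus, the Gaussian behaviour at $s=d/2$ is known in dual form; see Hytönen and Veraar [10] and Veraar [23]. For general measures on a cube, Kesseböhmer and Wiegmann [12] express the polynomial order of widths of Sobolev imbeddings through sums of powers of dyadic masses. Polynomial orders do not decide the limiting cases, however.

In this paper we characterize both properties for all parameters and all probability measures on $\mathbb R^d$, with no assumption on densities, moments or support. The three questions of [15] are answered as special cases. Most of the work concerns $q=1$, where a supremum over infinitely many dependent resolution levels has to be controlled.

## 2. Besov spaces

Throughout, $d\in\mathbb N$, $0<s<\infty$ and $1\le p,q\le\infty$, with conjugate exponents $p',q'$. We write $\lambda$ for Lebesgue measure, $\|\cdot\|_{r,\mu}$ for the norm of $L^r(\mu)$, and $|\cdot|_r$ for the $\ell^r$-norm of a family of numbers. Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$ and $\sim$ depend only on $d,s,p,q$ and the auxiliary functions fixed in this section. We put
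$$w_j=2^{j(d/p-s)},\qquad j\ge0 .$$

**Definition 1.** Let $(\varphi_j)_{j\ge0}$ be a smooth dyadic resolution of unity and $F$ the Fourier transform. The space $B^s_{pq}(\mathbb R^d)$ consists of the real $f\in L^p(\lambda)$ with
$$\|f\|_{s,p,q}=\big|\big(2^{js}\|F^{-1}(\varphi_jFf)\|_{p,\lambda}\big)_{j\ge0}\big|_q<\infty .$$
We denote its closed unit ball by $U$, and the set of bounded continuous functions with $\|f\|_{s,p,q}\le1$ by $\mathcal U$.

**Remark 2.** (i) Every element of $U$ has a representative in $\mathcal U$, and $\mathcal U$ is uniformly bounded, if
$$s>d/p,\qquad\text{or}\qquad s=d/p\ \text{ and }\ q=1. \tag{1}$$
Condition (1) is equivalent to $|(w_j)_j|_{q'}<\infty$.

(ii) If (1) fails, $\mathcal U$ is still meaningful for singular measures. For $\mathbb P\ll\lambda$, the results are then the same for an arbitrary selection of representatives of $U$, which is the setting of [15]; see Lemma 12.

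(iii) There is a countable $\mathcal U_0\subseteq\mathcal U$ such that every $f\in\mathcal U$ is a bounded pointwise limit of a sequence in $\mathcal U_0$. Indeed, each set $\{f\in\mathcal U:\|f\|_\infty\le M\}$ is separable for locally uniform convergence. This gives the measurability needed below.

We use two standard systems of functions. Let $\mathcal D_j$ be the family of cubes $2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$.

Let $\psi^0,\psi^1$ be a compactly supported Daubechies scaling function and wavelet with more than $s+3d$ continuous derivatives. For $i=(e,k)\in\{0,1\}^d\times\mathbb Z^d$, where $e=0$ is allowed only if $j=0$, set
$$\psi_{ji}(x)=\prod_{l=1}^d\psi^{e_l}(2^jx_l-k_l),\qquad c_{ji}(f)=2^{jd}\int f\psi_{ji}\,d\lambda,\qquad f_j=\sum_ic_{ji}(f)\psi_{ji}.$$
The $\psi_{ji}$ are uniformly bounded and have *bounded overlap*: for some constant $L$, each support meets at most $L$ cubes of $\mathcal D_j$, and each such cube meets at most $L$ supports of level $j$. By Theorem 1.64 in [20],
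$$\big|\big(w_j^{-1}|(c_{ji}(f))_i|_p\big)_j\big|_q\lesssim1,\qquad f\in\mathcal U. \tag{2}$$
The map $f\mapsto\sum_{j<J}f_j$ has kernel $2^{Jd}K(2^Jx,2^Jy)$, where $K$ is bounded, vanishes for large $\|x-y\|$, and has integral one in $y$. Hence $\sum_jf_j$ converges to $f\in\mathcal U$ pointwise and boundedly, and so in every $L^2(\mathbb P)$. We write
$$\mathcal A_j=\Big\{\sum_ic_i\psi_{ji}:|c|_p\le1\Big\}.$$

Next, fix a smooth $\theta$ with $1_{[0,1]^d}\le\theta\le1$ and support in $(-1/2,3/2)^d$. For $Q=2^{-j}(k+[0,1)^d)$ put $\theta_Q(x)=\theta(2^jx-k)$. According to the parities of the coordinates of $k$, the functions of one level split into $2^d$ families with disjoint supports. The atomic decomposition theorem [6], which needs no moment conditions for $s>0$ and $p\ge1$, gives for finite sums
$$\Big\|\sum_j\sum_{Q\in\mathcal D_j}c_Q\theta_Q\Big\|_{s,p,q}\lesssim\big|\big(w_j^{-1}|(c_Q)_{Q\in\mathcal D_j}|_p\big)_j\big|_q. \tag{3}$$

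For a finite signed measure $\mu$, write $\mu f=\int f\,d\mu$ and $\|\mu\|_{\mathcal U}=\sup_{f\in\mathcal U}|\mu f|$. By (2), (3) and duality,
$$\big|\big(w_j|(\mu\theta_Q)_{Q\in\mathcal D_j}|_{p'}\big)_j\big|_{q'}\lesssim\|\mu\|_{\mathcal U}\lesssim\big|\big(w_j|(\mu\psi_{ji})_i|_{p'}\big)_j\big|_{q'}. \tag{4}$$

## 3. Main results

Let $X_1,X_2,\dots$ be independent with Borel law $\mathbb P$ on $\mathbb R^d$. Put $\mathbb P_n=n^{-1}\sum_{l\le n}\delta_{X_l}$ and $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$. With independent random signs $\epsilon_l$, put $\nu_n^\circ=n^{-1/2}\sum_{l\le n}\epsilon_l\delta_{X_l}$. Let $\mathbb L$ be the isonormal process on $L^2(\mathbb P)$, and let $\mathbb Gf=\mathbb L(f-\mathbb Pf)$.

A class $\mathcal F$ of square-integrable functions is $\mathbb P$-*pregaussian* if $\mathbb G$ has a version on $\mathcal F$ whose paths are bounded and uniformly continuous for the covariance semimetric. It is $\mathbb P$-*Donsker* if, in addition, $\nu_n$ converges in law to $\mathbb G$ in $\ell^\infty(\mathcal F)$. It is *universally Donsker* if this holds for all $\mathbb P$, and *uniformly Donsker* if it holds uniformly in $\mathbb P$ in the sense of [9]. For a point mass all these processes vanish, so we exclude that case.

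For comparison we collect the results of [16] (Part 1) and [15] (Parts 2–5). They are not used in the proofs.

**Proposition 3.**

1. *$\mathcal U$ is universally Donsker if $p\le2$ and $s>d/p$, or if $d=q=1$, $p<2$ and $s=1/p$. For $p>2$ and $s>d/2$, it is $\mathbb P$-Donsker if $\mathbb P$ has a moment of some order greater than $d-2d/p$.*
2. *For $p>2$ and $s>d/2$, it is not $\mathbb P$-pregaussian if $\mathbb P$ has a density bounded below by a positive multiple of $(1+\|x\|)^{-2d/p'}$.*
3. *For $p<2$ and $s>d/2$, it is $\mathbb P$-pregaussian if $\mathbb P$ has a density bounded by a multiple of $(1+\|x\|)^{-d}$.*
4. *For $s<d/2$, it is not $\mathbb P$-pregaussian if $\mathbb P$ has a bounded density that is bounded away from zero on a nonempty open set.*
5. *If (1) fails and $\mathbb P$ has a bounded density, it is not $\mathbb P$-Donsker.*

Let $\pi_{j1}\ge\pi_{j2}\ge\dots$ be the nonincreasing rearrangement of the masses $\mathbb P(Q)$, $Q\in\mathcal D_j$. Our criteria use the quantities
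$$m_j=\begin{cases}\Big(\sum_{Q\in\mathcal D_j}\mathbb P(Q)^{p'/2}\Big)^{1/p'},&p>1,\\[2mm] \sup_{k\ge1}\big(\pi_{jk}\log(1+k)\big)^{1/2},&p=1,\end{cases}\qquad a_j=w_jm_j,\qquad b_j=w_j\,\pi_{j1}^{1/2}. \tag{5}$$
Clearly $b_j\lesssim a_j$. Since the masses sum to one and a unit cube contains $2^{jd}$ cubes of $\mathcal D_j$,
$$m_j\le1\quad(p\le2),\qquad\qquad 1\le m_0\le m_j\le2^{jd(1/2-1/p)}m_0\quad(p\ge2). \tag{6}$$
In particular, if one $m_j$ is finite, then all are.

### 3.1. The pregaussian property

**Theorem 4.** *Let $\mathbb P$ be any probability measure on $\mathbb R^d$ other than a point mass.*

1. *Let $q>1$. Then $\mathcal U$ is $\mathbb P$-pregaussian if and only if $\sum_ja_j^{q'}<\infty$.*
2. *Let $q=1$ and $s\ne d/p$. Then $\mathcal U$ is $\mathbb P$-pregaussian if and only if*
$$a_j\to0\qquad\text{and}\qquad\sum_j\exp(-\varepsilon/b_j^2)<\infty\ \text{ for every }\varepsilon>0.$$
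3. *Let $q=1$, $s=d/p$ and $p<2$. Then $\mathcal U$ is $\mathbb P$-pregaussian.*
4. *Let $q=1$, $s=d/p$ and $2\le p<\infty$. Then $\mathcal U$ is $\mathbb P$-pregaussian if and only if $\mathbb P$ is purely atomic and $\sum_x\mathbb P(\{x\})^{p'/2}<\infty$.*

*Proof.* We use the functionals $\mathsf g$, $\omega$ and the notion of a GC set from Definition 10 in the Appendix. By Lemma 12, $\mathcal U$ is pregaussian exactly when it is a GC set. Put
$$Z_j=|(\mathbb L\psi_{ji})_i|_{p'},\qquad Y_j=|(\mathbb L\theta_Q)_{Q\in\mathcal D_j}|_{p'}.$$

*Sufficiency in Parts 1 and 2.* All $m_j$ are finite. By (2) and Lemmas 11 and 13, $\{\sum_{j<J}f_j:f\in\mathcal U\}$ is a GC set for each $J$. The remainders $\sum_{j\ge J}f_j$ are $L^2(\mathbb P)$-limits of finite wavelet sums that satisfy (2). By Hölder's inequality and Lemma 11, it therefore suffices to prove
$$E\big|(w_jZ_j)_{j\ge J}\big|_{q'}\to0\qquad(J\to\infty). \tag{7}$$
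For $q>1$, Lemma 13 bounds the left side by $C(\sum_{j\ge J}a_j^{q'})^{1/q'}$, and (7) follows.

Let $q=1$. If $s>d/p$, put $\sigma_j=Cw_j$. If $s<d/p$, then $a_j\to0$ and (6) force $p<2$, and we put $\sigma_j=Cb_j$. In both cases $\sigma_j$ bounds the $L^2(\mathbb P)$-radius of $w_j\mathcal A_j$ by Lemma 13, and $\sum_j\exp(-\varepsilon/\sigma_j^2)<\infty$ for all $\varepsilon>0$. Gaussian concentration gives
$$\Pr(w_jZ_j>w_jEZ_j+t)\le e^{-t^2/(2\sigma_j^2)}.$$
Hence, for every $\eta>0$,
$$E\sup_{j\ge J}w_jZ_j\le C\sup_{j\ge J}a_j+\eta+\sum_{j\ge J}\frac{\sigma_j^2}{\eta}e^{-\eta^2/(2\sigma_j^2)}.$$
Letting $J\to\infty$ and then $\eta\to0$ proves (7).

*Necessity in Part 1.* From now on let $\mathcal U$ be a GC set. We apply (3) and duality to finite sets of cubes, and then use monotone convergence, Jensen's inequality and Lemma 13. For every $q$ this gives
$$\infty>\mathsf g(\mathcal U)\gtrsim E|(w_jY_j)_j|_{q'}\ge|(w_jEY_j)_j|_{q'}\gtrsim|(a_j)_j|_{q'}.$$
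This completes Part 1. It also shows that $(a_j)$ is bounded when $q=1$.

*Necessity in Part 2.* Let $\mathcal B_j$ be the set of finite sums $w_j\sum_{Q\in\mathcal D_j}c_Q\theta_Q$ with $|c|_p\le1$. Then $\mathcal B_j\subseteq C\mathcal U$ and $\mathsf g(\mathcal B_j)=w_jEY_j\gtrsim a_j$. Since $0\in\mathcal U$, we obtain $a_j\to0$ as soon as the $L^2(\mathbb P)$-radius of $\mathcal B_j$ tends to zero. If $s>d/p$, this radius is $O(w_j)$, and the series condition holds because $b_j\le w_j$.

Let $s<d/p$. Boundedness of $(a_j)$ gives $p<2$ and $M=\sup_jb_j<\infty$. The levels are dependent, but we show that sufficiently distant levels yield separated functions. Fix $0<\varepsilon<M$ and let $J_\varepsilon=\{j:b_j>\varepsilon\}$. For $j\in J_\varepsilon$ choose $Q_j\in\mathcal D_j$ of maximal mass, and put
$$h_j=\varepsilon\,\mathbb P(Q_j)^{-1/2}=\varepsilon w_j/b_j,\qquad g_j=h_j\theta_{Q_j}.$$
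Then $\varepsilon w_j/M\le h_j\le w_j$, so $g_j\in C\mathcal U$. Let
$$R=\big\lceil(d/p-s)^{-1}\log_2(2M/\varepsilon)\big\rceil .$$
If $i,j\in J_\varepsilon$ and $j-i\ge R$, then $h_j\ge2w_i\ge2h_i$. Thus $g_j-g_i\ge h_j/2$ on $Q_j$, and $\|g_j-g_i\|_{2,\mathbb P}\ge\varepsilon/2$. Splitting $J_\varepsilon$ into residue classes modulo $R$ gives
$$\#J_\varepsilon\le R\,D(\varepsilon/2,C\mathcal U),$$
where $D$ is the packing number.

By Sudakov's theorem for GC sets, recalled in the Appendix, $J_\varepsilon$ is finite and $\varepsilon^2\log(1+\#J_\varepsilon)\to0$ as $\varepsilon\to0$. In particular $b_j\to0$. Let $(b_k^*)_{k\ge1}$ be the nonincreasing rearrangement of $(b_j)$. Taking $\varepsilon=b_k^*/2$ shows that $(b_k^*)^2\log(1+k)\to0$, which implies the series condition. Finally, the radius of $\mathcal B_j$ is $O(b_j)$ by Lemma 13, so $a_j\to0$.

*Necessity in Part 4.* Here $w_j=1$, so $\sup_jm_j<\infty$. Any finite set of atoms is separated by $\mathcal D_j$ for large $j$. Therefore $\sum_x\mathbb P(\{x\})^{p'/2}\le\sup_jm_j^{p'}<\infty$.

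Let $\mu$ be the atomless part of $\mathbb P$. By tightness and compactness, $\mu_j=\max_{Q\in\mathcal D_j}\mu(Q)\to0$. If $p>2$, then
$$\mu(\mathbb R^d)\le\mu_j^{1-p'/2}m_j^{p'}\to0 .$$
If $p=2$, fix $\delta>0$ and let $\mathcal E_j=\{Q\in\mathcal D_j:\mathbb P\theta_Q^2\le\delta^2\}$. Since $\sum_Q\theta_Q^2\le2^d$, at most $2^d\delta^{-2}$ cubes of $\mathcal D_j$ are excluded. The finite sums $\sum_{Q\in\mathcal E_j}c_Q\theta_Q$ with $|c|_2\le1$ lie in $C\mathcal U$ and have $L^2(\mathbb P)$-norm at most $2^{d/2}\delta$. By equivalence of Gaussian moments,
$$\omega(C\mathcal U,2^{d/2}\delta)^2\gtrsim\sum_{Q\in\mathcal E_j}\mathbb P\theta_Q^2\ge\mu(\mathbb R^d)-2^d\delta^{-2}\mu_j .$$
Letting $j\to\infty$ and then $\delta\to0$ gives $\mu=0$.

*Part 3 and sufficiency in Part 4.* In these cases the Donsker property is proved directly in Steps 1 and 3 of the proof of Theorem 7. Those steps do not use the present theorem. □

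The next corollary sharpens Parts 2–4 of Proposition 3. Its first part includes the conjecture of [15].

**Corollary 5.**

1. *Let $s\le d/2$. If $\mathbb P$ is not singular with respect to $\lambda$, then $\mathcal U$ is not $\mathbb P$-pregaussian. If $p\le2$ and $(s,p,q)\ne(d/2,2,1)$, this conclusion holds for every $\mathbb P$ other than a point mass.*
2. *Let $s>d/2$ and $p>2$. Then $\mathcal U$ is $\mathbb P$-pregaussian if and only if*
$$\sum_{k\in\mathbb Z^d}\mathbb P(k+[0,1)^d)^{p'/2}<\infty .$$
3. *Let $s>d/2$ and $p<2$. Then $\mathcal U$ is $\mathbb P$-pregaussian if $\mathbb P$ has a density $\varphi\in L^u(\lambda)$ for some $1<u\le\infty$ with $s>d/p-d/(2u')$. In particular, every bounded density qualifies.*

*Proof.* For Part 1, we claim that $m_j\ge c\,2^{jd(1/2-1/p)}$ with $c>0$ independent of $j$. If $p\le2$, this is Hölder's inequality over the subcubes of a unit cube of positive mass. If $p>2$, choose $0\le h\le1$ with $h\,d\lambda\le d\mathbb P$ and $\int h\,d\lambda>0$. Then
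$$m_j^{p'}\ge\sum_{Q\in\mathcal D_j}\Big(\int_Qh\,d\lambda\Big)^{p'/2}\ge2^{jd(1-p'/2)}\int h\,d\lambda .$$
Thus $a_j\ge c$, and the conditions in Parts 1 and 2 of Theorem 4 fail. Part 3 of the theorem does not occur for $s\le d/2$. Part 4 requires a purely atomic measure, and for $p\le2$ it concerns only the excluded triple.

Part 2 follows from (6), which gives $w_jm_0\le a_j\le2^{j(d/2-s)}m_0$.

In Part 3, the inequality for $s$ becomes $s>d/2$ at $u=p'/2$. Since $\varphi\in L^1(\lambda)$, we may therefore decrease $u$ and assume $1<u<p'/2$. With a constant depending on $u$,
$$m_j^2\lesssim|(\mathbb P(Q))_{Q\in\mathcal D_j}|_u\le2^{-jd/u'}\|\varphi\|_{u,\lambda}.$$
So $a_j$ and $b_j$ decay geometrically. □

**Remark 6.** In the following two examples, constants may depend on $\mathbb P$.

(i) Let $\mathbb P$ have compact support. Suppose that balls of radius $t\le1$ centred in the support have mass of order $t^\alpha$, where $0<\alpha\le d$. Then $O(2^{j\alpha})$ cubes of $\mathcal D_j$ carry mass, and each carries $O(2^{-j\alpha})$. As the total mass is one, $m_j\sim2^{j\alpha(1/2-1/p)}$, with an additional factor $\sqrt{1+j}$ if $p=1$. Hence $\mathcal U$ is $\mathbb P$-pregaussian exactly when $s>\alpha/2+(d-\alpha)/p$.

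(ii) The series condition in Part 2 of Theorem 4 cannot be omitted. Let $q=1$, $d/2<s<d/p$, $\kappa=2(d/p-s)$ and $\tau>0$. Let $\mathbb P$ have a density proportional to
$$\|x\|^{\kappa-d}\big(\log\log(1/\|x\|)\big)^{-\tau}\quad\text{on }\{\|x\|\le e^{-e}\}.$$
For fixed $\eta>0$ and large $j$, the cube $2^{-j}(k+[0,1)^d)$ has mass $O\big(2^{-j\kappa}(\log j)^{-\tau}(1+\|k\|)^{\kappa-d+\eta}\big)$. This order is attained at $k=0$. Since $(d-\kappa)/2>d/p'$, we get $a_j\sim b_j\sim(\log j)^{-\tau/2}$. So $a_j\to0$ for every $\tau$, but $\mathcal U$ is pregaussian if and only if $\tau>1$.

### 3.2. The Donsker property

Failure of (1) is the only way in which a Besov ball can be pregaussian without being Donsker. Theorem 4 therefore also gives explicit criteria for the Donsker property.

**Theorem 7.** *Let $\mathbb P$ be any probability measure on $\mathbb R^d$ other than a point mass. Then $\mathcal U$ is $\mathbb P$-Donsker if and only if (1) holds and $\mathcal U$ is $\mathbb P$-pregaussian. If (1) holds and $p<2$, then $\mathcal U$ is uniformly Donsker.*

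*Proof. Step 1: (1) holds and $p<2$.* By Giné and Zinn [9], a measurable, uniformly bounded class $\mathcal F$ is uniformly Donsker if and only if
$$\sup_{\mathbb P}\mathsf g(\mathcal F)<\infty\qquad\text{and}\qquad\lim_{\delta\to0}\sup_{\mathbb P}\omega(\mathcal F,\delta)=0, \tag{8}$$
where the suprema run over finitely supported probability measures.

Let $\mathcal A=\bigcup_j\mathcal A_j$, and let $\mathcal A'$ be its closed absolutely convex hull in $L^2(\mathbb P)$. By (1), (2) and Hölder's inequality, $\sum_j|(c_{ji}(f))_i|_p\lesssim1$ on $\mathcal U$. Thus $\mathcal U\subseteq C\mathcal A'$. Lemma 14 and Dudley's entropy bound give, uniformly in $\mathbb P$ and for $0<\varepsilon\le1$,
$$\mathsf g(\mathcal A')=\mathsf g(\mathcal A)\lesssim1,\qquad\omega(\mathcal A,\varepsilon)\lesssim I(\varepsilon):=\int_0^\varepsilon\big(t^{-p}\log(2/t)\big)^{1/2}dt .$$
The integral is finite because $p<2$.

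By Lemma 14, $\mathcal A$ contains an $\varepsilon$-net whose size is at most a number $N_\varepsilon$ independent of $\mathbb P$. Applying Lemma 11(i) to the span of this net gives
$$\omega(\mathcal A',\delta)\le\delta\sqrt{N_\varepsilon}+CI(\varepsilon).$$
Letting $\delta\to0$ and then $\varepsilon\to0$ proves (8) for $\mathcal U$.

*Step 2: $p\ge2$, $s>d/p$, and $\mathcal U$ is pregaussian.* Put $Z_{j,n}=|(\nu_n\psi_{ji})_i|_{p'}$. By bounded overlap, changing one observation changes $Z_{j,n}$ by $O(n^{-1/2})$. The Efron–Stein inequality gives $\operatorname{Var}Z_{j,n}\lesssim1$. Using (2) and
$$|(w_jZ_{j,n})_{j\ge J}|_{q'}\le|(w_jEZ_{j,n})_{j\ge J}|_{q'}+\sum_{j\ge J}w_j|Z_{j,n}-EZ_{j,n}|,$$
we obtain, for every $\mathbb P$,
$$E\sup_{f\in\mathcal U}\Big|\nu_n\Big(\sum_{j\ge J}f_j\Big)\Big|\lesssim|(w_jEZ_{j,n})_{j\ge J}|_{q'}+\sum_{j\ge J}w_j. \tag{9}$$
Since $p'\le2$, Jensen's inequality gives, for every index set $I$,
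$$E|(\nu_n\psi_{ji})_{i\in I}|_{p'}\le|(\|\psi_{ji}\|_{2,\mathbb P})_{i\in I}|_{p'}. \tag{10}$$
By Lemma 13, the right side of (10) is at most $Cm_j$. Theorem 4 now shows that (9) tends to zero as $J\to\infty$, uniformly in $n$. For each $j<J$, the right side of (10) is arbitrarily small when $I$ is the complement of a sufficiently large finite set. Lemma 16 therefore applies, with a finite part of the wavelet series as approximation.

*Step 3: $2\le p<\infty$, $s=d/p$, $q=1$.* Let $\mathbb P=\sum_k\pi_k\delta_{x_k}$ with distinct $x_k$ and $\sum_k\pi_k^{p'/2}<\infty$. Put $T=\{x_k:k>K\}$. Symmetrization, Lemma 15(ii) and Jensen's inequality give, for all $n$,
$$E\sup_{f\in\mathcal U}|\nu_n(f1_T)|\lesssim E\Big(\sum_{k>K}\mathbb P_n(\{x_k\})^{p'/2}\Big)^{1/p'}\le\Big(\sum_{k>K}\pi_k^{p'/2}\Big)^{1/p'}.$$
This tends to zero as $K\to\infty$. Lemma 16 applies with the approximations $\sum_{k\le K}f(x_k)1_{\{x_k\}}$.

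Steps 1–3 and the necessity statements of Theorem 4 prove the "if" part.

*Step 4: (1) fails.* Let $\mu$ be a finite signed measure with $\mu(\{x\})\ne0$ for some $x$. If $Q_j\in\mathcal D_j$ contains $x$, then $\mu\theta_{Q_j}\to\mu(\{x\})$. Since $|(w_j)_j|_{q'}=\infty$, (4) gives $\|\mu\|_{\mathcal U}=\infty$.

The measure $\mathbb P_n-\mathbb P$ has such a point $x$ unless $\mathbb P_n=\mathbb P$. Choose a Borel set $A$ with $0<\mathbb P(A)<1$. Then $\Pr(\mathbb P_n(A)=\mathbb P(A))\to0$. Hence $\|\nu_n\|_{\mathcal U}=\infty$ with probability tending to one, and $\mathcal U$ is not Donsker. □

For $p>2$ and $s>d/2$, the series in Part 2 of Corollary 5 thus replaces the moment condition of Proposition 3 by an exact condition for the Donsker property. For $p=\infty$ it is the classical condition for Hölder classes; cf. [8], [1], [21]. For $B^{d/2}_{21}$, Theorems 4 and 7 show that the ball is $\mathbb P$-Donsker exactly when $\mathbb P$ is purely atomic.

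**Corollary 8.** *$\mathcal U$ is uniformly Donsker if and only if (1) holds and $p<2$. The only further case in which it is universally Donsker is $p=2$, $s>d/2$.*

*Proof.* If $p>2$, there are measures on $\mathbb Z^d$ with $m_0=\infty$. If $p=2$, then $m_j=1$ for all $j$. The assertion on the universal Donsker property now follows from Theorems 4 and 7.

It remains to exclude uniformity for $p=2$. Let $\mathbb P$ be uniform on $N$ points $x_1,\dots,x_N$ of $2\mathbb Z^d$. The functions $\sum_kc_k\theta(\cdot-x_k)$ with $|c|_2\le1$ form a subset of $C\mathcal U$ of $L^2(\mathbb P)$-radius $N^{-1/2}$. Its $\mathsf g$-value is $N^{-1/2}E|G|_2\gtrsim1$, where $G$ is standard normal in $\mathbb R^N$. So (8) fails. □

For $p\ge2$, the same arguments give the size of the empirical process whether or not it converges. Put
$$m_{j,n}=\Big(\sum_{Q\in\mathcal D_j}\min\big\{\mathbb P(Q)^{p'/2},\,n^{1-p'/2}\,\mathbb P(Q)\big\}\Big)^{1/p'}.$$
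For $p=\infty$, such sums are familiar from upper bounds for Wasserstein distances, as in Fournier and Guillin [5]. See Kloeckner [13] for related upper bounds over Hölder classes.

**Theorem 9.** *Assume (1) and $p\ge2$. Then, with constants independent of $\mathbb P$ and $n$,*
$$1+E\|\nu_n\|_{\mathcal U}\sim\big|(w_jm_{j,n})_{j\ge0}\big|_{q'} .$$

*Proof.* Write $r=p'\in[1,2]$. Let $N$ be binomial with mean $t$, and let $0<a\le1$. Then $EN^a\le\min(t,t^a)$. Hölder's inequality gives $t^{2-a}\le EN^a\,(EN^2)^{1-a}$, and $EN^2\le t+t^2$. Hence $EN^a\ge\frac12\min(t,t^a)$. Taking $a=r/2$, we get
$$E\sum_{Q\in\mathcal D_j}\mathbb P_n(Q)^{r/2}\sim m_{j,n}^r. \tag{11}$$

For the upper bound, note first that $w_0m_{0,n}\ge1$. Symmetrization, bounded overlap and (11) give
$$EZ_{j,n}^r\lesssim E\sum_i(\mathbb P_n\psi_{ji}^2)^{r/2}\lesssim m_{j,n}^r .$$
If $s>d/p$, the claim follows from (9) with $J=0$. If $s=d/p$, observe that $\sum_{Q\in\mathcal D_j}\mathbb P_n(Q)^{r/2}\to\sum_x\mathbb P_n(\{x\})^{r/2}$ as $j\to\infty$. Symmetrization, Lemma 15(ii), Fatou's lemma and (11) then give
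$$E\|\nu_n\|_{\mathcal U}\lesssim\Big(E\sum_x\mathbb P_n(\{x\})^{r/2}\Big)^{1/r}\lesssim\sup_jm_{j,n}.$$

For the lower bound, put $Y_{j,n}=|(\nu_n^\circ\theta_Q)_{Q\in\mathcal D_j}|_r$. Given the sample, Khintchine's inequality yields $E_\epsilon|\nu_n^\circ\theta_Q|\gtrsim\mathbb P_n(Q)^{1/2}$. By Jensen's inequality and (11),
$$EY_{j,n}^r\gtrsim m_{j,n}^r,\qquad EY_{j,n}\gtrsim E|(\mathbb P_n(Q)^{1/2})_Q|_r\ge1 .$$
The Efron–Stein inequality again gives $\operatorname{Var}Y_{j,n}\lesssim1$. Therefore $m_{j,n}\lesssim(EY_{j,n}^2)^{1/2}\lesssim EY_{j,n}$. By (4), Jensen's inequality and desymmetrization,
$$|(w_jm_{j,n})_j|_{q'}\lesssim E\|\nu_n^\circ\|_{\mathcal U}\le2E\|\nu_n\|_{\mathcal U}+\sup_{f\in\mathcal U}|\mathbb Pf|\lesssim1+E\|\nu_n\|_{\mathcal U}. \qquad\square$$

For $p=2$ we have $m_{j,n}=1$. So the empirical measure converges at rate $n^{-1/2}$ over the ball of $B^{d/2}_{21}$, uniformly in $\mathbb P$, although the central limit theorem holds only for purely atomic $\mathbb P$.

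For $p>2$ there is no such uniform rate, since the uniform law on $n$ lattice points has $m_{0,n}=n^{1/2-1/p}$. [A distribution-free $n^{-1/2}$ bound in $W^{-s,p'}$, $s>d/p$, is stated in [11] for all $1<p'<\infty$. This example shows that it requires $p'\ge2$.]

## Appendix A: Technical results

**Definition 10.** For $A\subseteq L^2(\mathbb P)$, let
$$\mathsf g(A)=\sup_{A_0\subseteq A\text{ finite}}E\max_{f\in A_0}|\mathbb Lf|,\qquad\omega(A,\delta)=\mathsf g\big(\{f-h:f,h\in A,\ \|f-h\|_{2,\mathbb P}\le\delta\}\big).$$
We call $A$ a *GC set* if it is totally bounded and $\omega(A,\delta)\to0$ as $\delta\to0$. We denote by $D(\varepsilon,A)$ the largest number of points of $A$ at mutual distances at least $\varepsilon$.

We use the following standard facts; see Chapter 2 of [4] and Chapter 3 of [14].

- A class $\mathcal F$ is pregaussian if and only if $\{f-\mathbb Pf:f\in\mathcal F\}$ is a GC set.
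- A GC set satisfies $\mathsf g(A)<\infty$ and, by Sudakov's theorem, $\varepsilon^2\log D(\varepsilon,A)\to0$ as $\varepsilon\to0$.
- The value of $\mathsf g$ is unchanged on passing to the closed absolutely convex hull.
- All moments of a Gaussian seminorm are equivalent.

The next lemma is also known; cf. Section 2.5 of [4], and [3] for the inequality.

**Lemma 11.** *Let $A\subseteq L^2(\mathbb P)$ be bounded, with closed absolutely convex hull $A'$.*

*(i) If $A\subseteq H+B$ for a subspace $H$ of dimension at most $N$, then $\omega(A',\delta)\le\delta\sqrt N+2\mathsf g(B)$.*

*(ii) Multiples and finite sums of GC sets are GC sets. If, for every $\eta>0$, $A\subseteq A_1+B$ with $A_1$ a GC set and $\mathsf g(B)\le\eta$, then $A'$ is a GC set.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $H$. The restrictions of $\mathbb L$ to $H$ and $H^\perp$ are independent. Hence Jensen's inequality gives
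$$\mathsf g((\mathrm{id}-\Pi)A')\le\mathsf g((\mathrm{id}-\Pi)B)\le\mathsf g(B).$$
The ball of radius $\delta$ in $H$ has $\mathsf g$-value at most $\delta\sqrt N$, and (i) follows.

Moreover, $A'$ lies within distance $\sqrt{\pi/2}\,\mathsf g(B)$ of the totally bounded set $\Pi A'$. So $A'$ is a GC set whenever inclusions as in (i) exist with $\mathsf g(B)$ arbitrarily small. Conversely, every GC set admits such inclusions, with $H$ the span of a fine finite net. This characterization implies (ii). □

**Lemma 12.** *If $\mathbb P$ is not a point mass, then $\mathcal U$ is pregaussian if and only if it is a GC set. If $\mathbb P\ll\lambda$ and $\mathcal V$ is any selection of Borel representatives of $U$, then $\mathcal V$ is pregaussian if and only if $\mathcal U$ is, and $\mathcal V$ is not Donsker when (1) fails.*

*Proof.* By Lemma 11, the first equivalence holds whenever $\sup_{f\in\mathcal U}|\mathbb Pf|<\infty$. This bound is clear if $\mathcal U$ is a GC set.

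Suppose that $\mathcal U$ is pregaussian. Then the standard deviation $\sigma(f)$ under $\mathbb P$ is bounded on $\mathcal U$. Choose a smooth compactly supported $\chi$ with $\sigma(\chi)>0$. Multiplication by $\chi$ is bounded on $B^s_{pq}$ (2.8.2 in [19]), so $\sigma(\chi f)$ is bounded on $\mathcal U$ as well. The required bound follows from
$$|\mathbb Pf|\,\sigma(\chi)=\sigma\big(\chi f-\chi(f-\mathbb Pf)\big)\le\sigma(\chi f)+\|\chi\|_\infty\sigma(f).$$

Now let $\mathbb P\ll\lambda$. Modulo $\mathbb P$-null sets, $\mathcal U\subseteq\mathcal V$. Conversely, mollify $f\in\mathcal V$ by rescalings of a smooth compactly supported probability density. The resulting functions lie in $\mathcal U$ by Young's inequality and converge to $f$ almost everywhere. If $\mathcal U$ is a GC set, a subsequence converges in $L^2(\mathbb P)$, necessarily to $f$. Thus $\mathcal V$ lies in the closure of $\mathcal U$ and is pregaussian.

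Finally, $\|\nu_n\|_{\mathcal V}\ge\|\nu_n\|_{\mathcal U_0}=\|\nu_n\|_{\mathcal U}$ almost surely. The last assertion therefore follows from Step 4 of the proof of Theorem 7. □

**Lemma 13.** *Let $Z_j,Y_j$ be as in the proof of Theorem 4.*

*(i) If $p>1$, then $|(\|\psi_{ji}\|_{2,\mathbb P})_i|_{p'}\lesssim m_j$.*

*(ii) For $1\le t<\infty$, $(EZ_j^t)^{1/t}\lesssim m_j\lesssim EY_j$, where the first constant also depends on $t$.*

*(iii) If $m_j<\infty$, then $\mathcal A_j$ is a GC set.*

*(iv) If $|c|_p\le1$, the functions $\sum_ic_i\psi_{ji}$ and $\sum_{Q\in\mathcal D_j}c_Q\theta_Q$ have sup-norm at most $C$. If $p\le2$, they have $L^2(\mathbb P)$-norm at most $C\pi_{j1}^{1/2}$.*

*Proof.* Let $Q(i)$ be a cube of maximal mass among those in $\mathcal D_j$ that meet the support of $\psi_{ji}$. Then $\mathbb P\psi_{ji}^2\lesssim\mathbb P(Q(i))$, and the map $i\mapsto Q(i)$ is at most $L$-to-one. This proves (i). Since $\mathbb P\theta_Q^2\ge\mathbb P(Q)$, part (ii) for $p>1$ follows by computing $p'$-th moments and using equivalence of moments.

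Let $p=1$. We use the following consequence of the union bound: if centred normal variables $G_k$ have variances at most $\sigma^2/\log(1+k)$, then $E\sup_k|G_k|\lesssim\sigma$. The $k$-th largest of the numbers $\mathbb P\psi_{ji}^2$ is at most $C\pi_{j,\lceil k/L\rceil}\lesssim m_j^2/\log(1+k)$, which gives the upper bound in (ii). Among the $k$ heaviest cubes, at least $2^{-d}k$ have functions $\theta_Q$ with disjoint supports. The corresponding $\mathbb L\theta_Q$ are independent and have variances at least $\pi_{jk}$. Hence $EY_j\gtrsim(\pi_{jk}\log(1+k))^{1/2}$, which gives the lower bound.

By Lemma 11, (iii) follows if $E|(\mathbb L\psi_{ji})_{i\notin I}|_{p'}$ can be made arbitrarily small with $I$ finite. For $p>1$ this follows from (i). For $p=1$, use $\sum_i\mathbb P\psi_{ji}^2\lesssim1$ to choose $I$ with $\sum_{i\notin I}\mathbb P\psi_{ji}^2\le\eta^2$. The $k$-th largest remaining variance is at most $\eta^2/k$, so the expectation is $O(\eta)$.

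Part (iv) follows from bounded overlap and $|c|_2\le|c|_p$ for $p\le2$. □

The next lemma combines thresholding of coefficients with the polynomial covering bound for dilates and translates of a function of bounded variation, due to Nolan and Pollard [17]. The bound holds for all levels together.

**Lemma 14.** *For $p<\infty$, $0<\varepsilon\le1$ and every $\mathbb P$,*
$$\log D\Big(\varepsilon,\bigcup_{j\ge0}\mathcal A_j\Big)\lesssim\varepsilon^{-p}\log(2/\varepsilon).$$

*Proof.* Each of $\psi^0,\psi^1$ is a difference of two bounded monotone functions. For monotone $h$, the class $\{x\mapsto h(ax_l+b):a,b\in\mathbb R\}$ is VC-subgraph. If $h$ is bounded, this class has polynomial covering numbers uniformly in $\mathbb P$ (Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7 in [22]). This property is preserved under differences and products of uniformly bounded classes. So there are constants $A,v$ such that
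$$\Psi=\{c\psi_{ji}:|c|\le1,\ j\ge0,\ i\text{ arbitrary}\}$$
is covered by $(A/\delta)^v$ balls of radius $\delta\le1$ in every $L^2(\mathbb P)$.

Given $\sum_ic_i\psi_{ji}\in\mathcal A_j$, delete all terms with $|c_i|\le\varepsilon$. By bounded overlap, this changes the function by at most $C\varepsilon$ in sup-norm. What remains is a sum of $M=\lceil\varepsilon^{-p}\rceil$ elements of $\Psi$, some possibly zero. Approximating each of them within $\varepsilon/M$, we cover $\bigcup_j\mathcal A_j$ by $(AM/\varepsilon)^{vM}$ balls of radius $(C+1)\varepsilon$. The claim follows on rescaling $\varepsilon$. □

For $r=2$, the proof of the next lemma reduces to a Rademacher chaos indexed by the bandwidth of a kernel. Sriperumbudur [18] uses this device for families of reproducing kernels, including the Laplace kernels that appear here.

**Lemma 15.** *(i) For $1\le r\le2$, points $x_1,\dots,x_N\in\mathbb R^d$ and $\alpha\in\mathbb R^N$,*
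$$\Big(E\sup_{j\ge0}\Big|\Big(\sum_k\epsilon_k\alpha_k\psi_{ji}(x_k)\Big)_i\Big|_r^2\Big)^{1/2}\lesssim|\alpha|_r .$$

*(ii) Let $q=1$, $s=d/p$ and $2\le p<\infty$. For every Borel set $T$, conditionally on the sample,*
$$E_\epsilon\sup_{f\in\mathcal U}|\nu_n^\circ(f1_T)|\lesssim\Big(\sum_{x\in T}\mathbb P_n(\{x\})^{p'/2}\Big)^{1/p'}.$$

*Proof.* (i) For $r=1$ the claim follows from $\sum_i|\psi_{ji}|\lesssim1$.

Let $r=2$. By bounded overlap, a finite sum $g=\sum_ic_i\psi_{0i}$ with $|c|_2\le1$ has derivatives up to order $d$ bounded in $L^2(\lambda)$. For a finite signed measure $\mu$ with $\hat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}d\mu(x)$, Fourier inversion and the Cauchy–Schwarz inequality give
$$|\mu g|^2\lesssim\int\frac{|\hat\mu(\xi)|^2}{(1+\|\xi\|^2)^d}\,d\xi\le\int\frac{|\hat\mu(\xi)|^2}{\prod_l(1+\xi_l^2)}\,d\xi=\pi^d\iint e^{-|x-y|_1}d\mu(x)d\mu(y).$$
Take the supremum over $c$ and dilate. For $\mu=\sum_k\epsilon_k\alpha_k\delta_{x_k}$ this yields
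$$|(\mu\psi_{ji})_i|_2^2\lesssim S_j:=\sum_{k,l}\epsilon_k\epsilon_l\alpha_k\alpha_lK_j(k,l),\qquad K_j(k,l)=e^{-2^j|x_k-x_l|_1}.$$

Assume $|\alpha|_2=1$, so that $ES_0=1$. Put $t_j=\sum_{k\ne l}\alpha_k^2\alpha_l^2K_j(k,l)\in[0,1]$. Each $K_j(k,l)$ lies in $[0,1]$ and is nonincreasing in $j$, and the diagonal terms of $S_j$ do not depend on $j$. Therefore
$$E(S_j-S_h)^2=2\sum_{k\ne l}\alpha_k^2\alpha_l^2\big(K_j(k,l)-K_h(k,l)\big)^2\le2|t_j-t_h| .$$
By Bonami's inequality, the $L^4$-norm of a Rademacher chaos of order two is at most three times its $L^2$-norm. So $\|S_j-S_h\|_{L^4}\lesssim|t_j-t_h|^{1/2}$. In the semimetric $|t_j-t_h|^{1/2}$, the index set has diameter at most one and packing numbers $O(\varepsilon^{-2})$. Chaining in $L^4$ (Corollary 2.2.5 in [22]) gives
$$E\sup_j|S_j-S_0|\lesssim\int_0^1\varepsilon^{-1/2}d\varepsilon\lesssim1 .$$
This proves the case $r=2$.

For $1<r<2$, restrict to $j\le J$, so that only finitely many pairs $(j,i)$ contribute. We have bounded one linear map from $\ell^r$ to $L^2(\ell^\infty(\ell^r))$ for $r=1$ and $r=2$, uniformly in $J$, $N$ and the points. The Riesz–Thorin theorem for mixed norms [2] gives the intermediate bounds. Now let $J\to\infty$.

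(ii) The restriction of $\nu_n^\circ$ to $T$ is a finite sum $\sum_{x\in T}\zeta_x\delta_x$. Given the sample, the $\zeta_x$ are independent and symmetric, and $E_\epsilon\zeta_x^2=\mathbb P_n(\{x\})$. Multiplying them by further independent signs does not change their joint law. Hence (4) and part (i) bound the left side of (ii) by $CE_\epsilon|(\zeta_x)_{x\in T}|_{p'}$. Jensen's inequality completes the proof. □

We close with the usual finite-dimensional approximation criterion.

**Lemma 16.** *Let $\mathcal F$ be a uniformly bounded class of Borel functions. Suppose that for every $\eta>0$ there are bounded Borel functions $h_1,\dots,h_N$ and bounded maps $t_1,\dots,t_N:\mathcal F\to\mathbb R$ such that*
$$\sup_nE^*\sup_{f\in\mathcal F}\Big|\nu_n\Big(f-\sum_kt_k(f)h_k\Big)\Big|\le\eta .$$
*Then $\mathcal F$ is $\mathbb P$-Donsker.*

*Proof.* Partition $\mathcal F$ into finitely many sets, on each of which every $t_k$ varies by at most $\eta/(1+\sum_k\|h_k\|_{2,\mathbb P})$. The largest oscillation of $\nu_n$ over these sets has outer expectation at most $3\eta$. By the finite-dimensional central limit theorem and Theorems 1.5.4 and 1.5.6 in [22], $\nu_n$ converges in law to a tight Gaussian element of $\ell^\infty(\mathcal F)$. Its paths are almost surely uniformly continuous for the covariance semimetric, by Example 1.5.10 in [22]. □
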